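\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{result}{Result}

\title{Minimax Theory of Minimum Aggregation for\\ Gradient-Free Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\bf Background:} The space folding classifier of Kumar et al.\ combines its clients by taking one minimum of scalar scores per class, which makes encrypted inference simple.
{\bf Objectives:} Determine how well a server that only takes minima can classify, when the local scores are chosen in the best possible way.
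{\bf Methods:} We allow $k$ adaptive minima per test point, arbitrary scores, and disclosure of all the data of each minimizing client. We prove an information inequality for such protocols and construct a one-round protocol that matches it.
{\bf Results:} For $Q$ clients with $b$ samples each, we find the minimax excess risk of binary classification, up to constant factors, for all $b$, $Q$, $k\ge2$ and every H\"older smoothness $\beta$ in dimension $n$. With one minimum per class and no margin assumption there are three regimes. The risk is first $(b\log Q)^{-\beta/(2\beta+n)}$, then nearly $1/\log Q$, and finally stays at $1/b$. The pooled rate needs $k$ of order $\min\{Q,(bQ)^{2\beta/(2\beta+n)}\}$, and this order suffices. With many arbitrarily heterogeneous clients the risk is of order $k^{-1/2}$, however large the sample. For label-blind scores we also find the exact error floor, for any number of classes.
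{\bf Conclusions:} No local score makes class-wise minimum aggregation consistent when clients are small or heterogeneous. Taking minima within groups of clients and voting is rate-optimal, and needs no additional minimum gates.
\end{abstract}

\section{Introduction}
Federated learning (FL) trains a predictor on data that stay with their owners. When inference must also run under homomorphic encryption, the server should do very little. Kumar et al.~\cite{source} propose a rule of this kind. For a test point $x$, client $q$ reports a number $\mathcal T_{\mathbf X^{c,q}}(x)$ that measures how far $x$ lies from its samples $\mathbf X^{c,q}$ of class $c$. The prediction is
\begin{equation}\label{eq:rule}
\widehat{\mathcal C}(x)\in\mathop{\mathrm{argmin}}_{c}\ \min_{q}\ \mathcal T_{\mathbf X^{c,q}}(x).
\end{equation}
Their score is the {\em space folding measure} of a Kernel Affine Hull Machine (KAHM)~\cite{kahm}, and four variants of it perform almost identically in their experiments. This suggests a question about the minimum itself. {\em How accurate can (\ref{eq:rule}) be with the best possible score, and how many minima does it take to use all the data?}

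\subsection{Requirements}
An answer should meet three requirements. \textbf{R1 (Arbitrary Scores):} Lower bounds should cover every local computation. \textbf{R2 (Sharpness):} They should be attained, without logarithmic gaps, for every number and size of clients. \textbf{R3 (Heterogeneity):} The effect of unequal client distributions should be quantified.

\paragraph{Problem Setting and Scope} As in \cite{source}, features are fixed, and the prediction at $x$ uses only the replies obtained for $x$. The server does not accumulate replies across test points. We study worst-case statistical error.

\subsection{State of the Art}
\subsubsection{Distributed Nonparametric Learning}
With the distance to the nearest local sample as score, (\ref{eq:rule}) is the nearest neighbor rule, whose limiting risk was found by Cover and Hart~\cite{cover}. Optimal rates for pooled data under margin conditions go back to \cite{mammen,audibert}. Voting over local nearest neighbor rules attains them when the numbers of splits and neighbors are suitably chosen~\cite{qiao,ryu}. Rates are also known when each machine sends a limited number of bits~\cite{szabo,cai}, and \cite{barnes} bounds the information in such messages by the tails of the Fisher score. In those models the server hears from every machine.

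\subsubsection{Inference from Extreme Values}
Whether a winning bid reveals an unknown state is a classical question~\cite{milgrom}. Di Tillio, Ottaviani and S{\o}rensen~\cite{ditillio} characterize when order statistics are fully informative in the limit. In particular, boundedly many extreme observations are not when the likelihood ratio is bounded. Braca, Marano and Matta~\cite{braca} analyze detection from the first of many ordered sensor transmissions. Hadar and Shayevitz~\cite{hadar} estimate a Gaussian correlation from the index of a maximum, with information logarithmic in the number of candidates. Meir, Minzer and Oshman~\cite{meir} prove lower bounds for uniformity testing under local decision rules such as AND.

\subsection{Research Gap}
Thus both a logarithmic gain and a saturation are known for extreme values in particular models. To our knowledge, no earlier work optimizes the scores in (\ref{eq:rule}), gives nonparametric minimax rates for it, or determines how those rates depend on a budget of adaptive minima.

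\subsection{Contributions}
\paragraph{An Information Inequality.} Up to an explicit additive term, $k$ adaptive minima carry no more information than the $k$ clients with the most extreme likelihood ratios (Theorem~\ref{thm:info}).
\paragraph{The Minimax Rate.} We determine the optimal excess risk for all $b$, $Q$ and $k\ge2$, and the number of minima needed to match pooling (Theorem~\ref{thm:main}).
\paragraph{The Cost of Heterogeneity.} Unrestricted heterogeneity removes the whole benefit of large clients (Theorem~\ref{thm:het}).
\paragraph{The Exact Error Floor.} For two classes, the best label-blind rule (\ref{eq:rule}) has worst-case limiting excess risk $(0.139\ldots+o(1))/b$. We give the exact value for every $b$ and every number of classes (Theorem~\ref{thm:floor}).

\subsection{Novelty}
Several tools are borrowed. The product form of a transcript's likelihood is standard in communication complexity; see \cite{braverman}. Our hard distributions follow \cite{audibert}, and comparing totals through minima of random marks follows Cohen~\cite{cohen}. Two arguments are specific to this problem. The first charges the information given by a client that never wins to its probability of winning, so no bound on message length is needed. The second shows that a minimum of local order statistics extracts the permitted information in every regime.

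\subsection{Organization}
Section~\ref{sec:pre} fixes the model, Section~\ref{sec:main} develops the results in seven steps, and Section~\ref{sec:end} concludes. Technical proofs are in Appendices A--D.

\section{Mathematical Prerequisites}\label{sec:pre}
\subsection{Notations}
\begin{itemize}
\item Features lie in $[0,1]^n$. Except in Step 7, labels lie in $\{-1,+1\}$.
\item $p$ is the density of $x$, and $f(x):=p(x)\E[y\mid x]$.
\item $t_+:=\max(t,0)$ and $\phi(t):=t-1-\log t$. The function $\phi$ is convex and nonnegative, and $\phi(t)\le(t-1)^2$ for $t\ge1/2$.
\item The positive constants $c_0,c_1,\ldots$ and those in $\lesssim,\gtrsim,\asymp$ depend only on $n$ and the parameters of Assumption~\ref{ass}.
\end{itemize}

\subsection{Definitions}
The expected risk of a classifier $\widehat{\mathcal C}$ exceeds the Bayes risk by
\begin{equation}\label{eq:excess}
\mathcal E(\widehat{\mathcal C})=\int|f(x)|\;\Pr\big(\widehat{\mathcal C}(x)\ne\sign f(x)\big)\,dx .
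\end{equation}

\begin{assumption}[Smoothness and Margin]\label{ass}
Fix $\beta,H,A>0$, $\bar p\ge1$ and $\alpha\ge0$, with $\alpha\beta\le1$ and $\alpha\beta<n$. The distribution belongs to the class $\mathcal P$ defined by three conditions:
\begin{enumerate}
\item $p\le\bar p$.
\item For each $x$ there is a polynomial $f_x$ of degree less than $\beta$ with $|f(z)-f_x(z)|\le H\|z-x\|_\infty^\beta$ for all $z\in[0,1]^n$.
\item $\Leb\{0<|f|\le t\}\le At^\alpha$ for all $t>0$.
\end{enumerate}
\end{assumption}
The third condition is void for $\alpha=0$ and $A=1$. Throughout, $s:=\beta/n$.

\begin{definition}[$k$-Minimum Protocol]
There are $Q\ge2$ clients. The state $Z_q$ of client $q$ consists of its data and private randomness. A test point $x$ is processed in $k$ rounds. In round $j$, each client computes a real score $T_{j,q}(x,\Pi_{j-1},Z_q)$, where $\Pi_{j-1}$ is the transcript so far. The winner $q_j$ is the smallest index attaining the minimum score, and $(q_j,Z_{q_j})$ is appended to the transcript. The prediction is a function of $x$ and $\Pi:=\Pi_k$. All maps are measurable and may use public randomness.
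\end{definition}
For two classes, (\ref{eq:rule}) is a $2$-minimum protocol. Retrieval of the $k$ best-ranked clients and the pooled $k$-nearest neighbor rule are $k$-minimum protocols. Our upper bounds use neither adaptivity nor disclosure, only the $k$ minimum values.

\subsection{Distributed Data Settings}
In the {\em homogeneous} setting, each client holds $b$ of $N=bQ$ IID samples. We write $\mathcal R(b,Q,k)$ for the infimum over $k$-minimum protocols of $\sup_{\mathcal P}\mathcal E$.

In the {\em heterogeneous} setting, following \cite{source}, the triples $(x^i,y^i,q^i)$, $i\le N$, are IID, and client $q^i$ holds sample $i$ and knows its index. The law of the triple is arbitrary, subject to its $(x,y)$-marginal lying in $\mathcal P$. Risk is measured under that marginal, and the minimax excess risk is denoted by $\mathcal R_{\rm het}(N,Q,k)$.

\subsection{Binomial Tails}
\begin{result}[\cite{kaas,slud}]\label{res:bin}
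Let $B\sim\mathrm{Bin}(b,u)$ and let $m\le b$ be a positive integer. If $bu=m$, then $\Pr(B\ge m)\ge1/2$. If $0<u\le1/4$ and $bu\le m$, then $\Pr(B\ge m)\ge\bar\Phi\big((m-bu)/\sqrt{bu(1-u)}\big)$, where $\bar\Phi$ is the standard normal tail.
\end{result}
We also use the standard bound $\bar\Phi(t)\ge e^{-t^2}/4$ for $t\ge0$.

\section{Minimax Theory of Minimum Aggregation}\label{sec:main}
\subsection{Step 1: Information Carried by $k$ Minima}
\begin{theorem}[Information Inequality]\label{thm:info}
Fix a $k$-minimum protocol and a test point. Let $\mathcal L$ and $\mathcal L'$ be the laws of the transcript when the states have laws $\bigotimes_qP_q$ and $\bigotimes_qP'_q$. Take expectations under the former. Suppose each $\Lambda_q:=dP_q'/dP_q$ is bounded away from $0$ and $\infty$, and
$\max\{\Var\Lambda_q,\E\phi(\Lambda_q)\}\le d\le1/4$. With $S$ the set of winners,
\begin{equation}\label{eq:info}
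\KL(\mathcal L\,\|\,\mathcal L')\le\E\sum_{q\in S}\phi(\Lambda_q)+2kd .
\end{equation}
\end{theorem}
\begin{proof}
Condition on the public randomness. There are three parts.

\paragraph{Part 1:} Given a transcript $\pi$ in which $q$ never wins, let $D_q(\pi)$ be the set of states with which $q$ would lose every round to the recorded winner. The transcript equals $\pi$ exactly when the winners have their recorded states and $Z_q\in D_q(\pi)$ for every other $q$. Integrating out the other clients gives $d\mathcal L'/d\mathcal L=\prod_q\ell_q$, where
\[
\ell_q=\Lambda_q(Z_q)\quad(q\in S),\qquad
\ell_q=\frac{P_q'(D_q(\Pi))}{P_q(D_q(\Pi))}\quad(q\notin S).
\]
The same formula, with only the $q$th law changed, shows that $\E\ell_q=1$. Hence $\KL(\mathcal L\|\mathcal L')=\sum_q\E\phi(\ell_q)$.

\paragraph{Part 2:} For a set $D$, put $a=P_q(D)>0$ and $a'=P_q'(D)$. We claim that
\begin{equation}\label{eq:lose}
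a\,\phi(a'/a)\le2d(1-a).
\end{equation}
If $a<1/2$, Jensen's inequality bounds the left side by $\E\phi(\Lambda_q)\le d$. If $a\ge1/2$, then $(a'-a)^2=\mathrm{Cov}(\Lambda_q,\mathbf 1_D)^2\le da(1-a)$. Thus $(a'/a-1)^2\le d(1-a)/a\le1/4$, and $\phi(t)\le(t-1)^2$ gives the claim.

\paragraph{Part 3:} Let $\Pi^{-q}$ be the transcript obtained when $q$ is left out of every minimum. It is independent of $Z_q$. By induction over rounds, $q\notin S$ if and only if $Z_q\in D_q(\Pi^{-q})$, and in that case $\Pi=\Pi^{-q}$. Condition on the other clients and apply (\ref{eq:lose}) with $D=D_q(\Pi^{-q})$. This gives
\[
\E\big[\phi(\ell_q)\mathbf 1\{q\notin S\}\big]\le2d\,\Pr(q\in S).
\]
Sum over $q$ and use $|S|\le k$.
\end{proof}

\subsection{Step 2: Determination of the Rate}
Put $k^*:=\min\{Q,(bQ)^{2s/(2s+1)}\}$ and let $2\le k\le k^*$. For real $m>0$ define
\[
L:=\log\frac{eQ}{k},\qquad \gamma(m):=\min\{m,\sqrt{mL}\},\qquad
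w(m):=\frac mb\,e^{-L/m},\qquad V(m):=\frac1{\sqrt k\,\gamma(m)} .
\]
Informally, $w(m)$ is the volume of a window in which the best of $Q/k$ clients has $m$ samples. Such a window has bias $w(m)^s$ and noise level $V(m)$.

\begin{definition}[Rate]
Let $m^*$ solve $w(m)^s=V(m)$. Set $\bar m:=\min\{m^*,b\}$ and $r:=V(\bar m)$.
\end{definition}
The solution is unique, since $w$ increases from $0$ to $\infty$ and $V$ decreases. Also $w(1)^s=(k/(ebQ))^s\le V(1)$ because $k\le k^*$. Therefore
\begin{equation}\label{eq:basic}
1\le\bar m\le b,\qquad w(\bar m)\le r^{1/s},\qquad \frac1{b\sqrt k}\le r\le\frac1{\sqrt k}.
\end{equation}
Multiplying the defining equation by $V(m^*)^{2s}$ gives
\begin{equation}\label{eq:identity}
V(m^*)=\big(kb\min\{m^*,L\}\,e^{L/m^*}\big)^{-s/(2s+1)}.
\end{equation}

\begin{proposition}[Closed Form of the Rate]\label{prop:rate}
With $\theta:=L(\sqrt kL)^{n/\beta}/b$,
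\begin{equation}\label{eq:rate}
r\asymp\begin{cases}
(kbL)^{-\beta/(2\beta+n)}&\text{if }\theta\le e,\\[4pt]
\dfrac1{\sqrt k}\Big(\dfrac{\log\theta}{L}+\dfrac1b\Big)&\text{if }\theta>e.
\end{cases}
\end{equation}
\end{proposition}
\begin{proof} See Appendix A. \end{proof}

\subsection{Step 3: A Lower Bound for All Scores}
\begin{proposition}[Hard Distributions]\label{prop:bumps}
For every sufficiently small $\delta>0$ there are functions $g_1,\ldots,g_J$ with values in $[-1,1]$, supported in disjoint subcubes of $[0,1]^n$ of volume $v=c_1\delta^{1/s}$, such that:
\begin{enumerate}
\item $g_j(x)$ has a symmetric law when $x$ is uniform on the $j$th cube;
\item $\sum_j\int|g_j|\gtrsim\delta^\alpha$;
\item $p=1$ and $f=\sum_ja_jg_j$ define a member of $\mathcal P$ whenever $\delta/2\le|a_j|\le2\delta$ for all $j$.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix B. \end{proof}

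\begin{theorem}[Lower Bound]\label{thm:lower}
Let $2\le k\le k^*$. Suppose IID samples are assigned to $Q$ clients, at most $b$ to each, by a possibly randomized rule that sees only their labels. Then every $k$-minimum protocol has $\sup_{\mathcal P}\mathcal E\gtrsim r^{1+\alpha}$.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:bumps} with $\delta=\epsilon r$, where $\epsilon\le1/25$ is a sufficiently small constant with $c_1\epsilon^{1/s}\le1$. Write $m=\bar m$ and $\gamma=\gamma(m)$. Then $\delta\gamma=\epsilon/\sqrt k$ and $m\le\gamma^2$. If $m<b$, then $w(m)=r^{1/s}$. Hence
\begin{equation}\label{eq:cases}
m=b\quad\text{or}\quad bv\le me^{-L/m};\qquad\text{in both cases } bv\le m .
\end{equation}

\paragraph{Part 1:} Consider $p=1$ and $f=\delta\sum_j\sigma_jg_j$ with $\sigma_j\in\{-1,0,1\}$. Since $\int f=0$, the labels are uniform whatever $\sigma$ is. We condition on the labels and the assignment. The features are then independent, with densities $1+y^if$.

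Fix $j$ and all the other signs. We compare the reference law $\sigma_j=0$ with either alternative $\sigma_j=\pm1$. The likelihood ratio of client $q$ is
\[
\Lambda_q=\prod_{i\text{ held by }q}(1+\delta\xi_i),\qquad \xi_i=\pm y^ig_j(x^i).
\]
Under the reference law the $\xi_i$ are independent, symmetric, bounded by $1$, and nonzero with probability at most $v$. By symmetry,
\begin{equation}\label{eq:mean}
0\le-\E\log(1+\delta\xi_i)=-\tfrac12\E\log(1-\delta^2\xi_i^2)\le v\delta^2 .
\end{equation}
Thus $\E\phi(\Lambda_q)\le m\delta^2$. Also $\Var\Lambda_q\le e^{m\delta^2}-1\le2m\delta^2$. So Theorem~\ref{thm:info} applies with $d=2\epsilon^2/k$.

\paragraph{Part 2:} Put $W_q:=|\log\Lambda_q|/(2\delta\gamma)$. Appendix C proves that
\begin{equation}\label{eq:mgf}
\E e^{LW_q}\le e^{2L}.
\end{equation}
We have $\phi(e^t)\le t^2e^{|t|}/2$, $2\delta\gamma\le1/4$, and $W^2\le e^{3W/4}$ for $W\ge0$. Together these give $\phi(\Lambda_q)\le(2\epsilon^2/k)e^{W_q}$. Since $L\ge1$, we also have $e^W\le e^3(1+e^{L(W-3)})$. Therefore
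\[
\E\sum_{q\in S}e^{W_q}\le e^3(k+Qe^{-L})\le28k .
\]
By (\ref{eq:info}), the divergence between the transcripts is at most $60\epsilon^2$.

\paragraph{Part 3:} By Pinsker's inequality, each alternative transcript law is within total variation $1/4$ of the reference. The two alternatives are thus within $1/2$ of each other. At any $x$ with $g_j(x)\ne0$, the probability of predicting the wrong sign, averaged over $\sigma_j=\pm1$, is at least $1/4$. Averaging (\ref{eq:excess}) over $\sigma\in\{-1,1\}^J$ gives
$\sup_{\mathcal P}\mathcal E\ge\frac\delta4\sum_j\int|g_j|\gtrsim r^{1+\alpha}$.
\end{proof}

\subsection{Step 4: A Matching One-Round Protocol}
We may assume $r^{1/s}\le1/16$, since otherwise every classifier has $\mathcal E\le1\lesssim r^{1+\alpha}$. Set
\[
m:=\lfloor\bar m\rfloor,\qquad h^n:=8r^{1/s},\qquad K:=\lfloor k/2\rfloor,\qquad M:=\lfloor Q/(2K)\rfloor .
\]
Let $\mathcal K$ be the reproducing kernel of the polynomials of degree less than $\beta$ in $L^2([0,1]^n)$, and let $\kappa:=\sup|\mathcal K|$. The cube $(1-h)x+[0,h]^n$ contains $x$ and lies in $[0,1]^n$. Define
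\[
\psi_x(z):=\kappa^{-1}\mathcal K\big(x,(z-(1-h)x)/h\big)
\]
on that cube, and $\psi_x:=0$ elsewhere. Then $|\psi_x|\le1$. Applying the reproducing property to $f_x$ gives
\begin{equation}\label{eq:bias}
\Big|\kappa h^{-n}\int\psi_xf-f(x)\Big|\le\kappa Hh^\beta .
\end{equation}

\begin{definition}[Grouped Order-Statistic Protocol]\label{def:protocol}
Give each sample an independent mark $\omega^i$, uniform on $[0,1]$. For $c=\pm1$ put
\[
a_c^i(x):=\tfrac12\big(h^n+(c\,y^i\psi_x(x^i))_+\big)\in(0,1].
\]
A client's score for class $c$ is the $m$th smallest of its $b$ numbers $\omega^i/a_c^i(x)$, truncated at $1$. Form $2K$ disjoint groups of $M$ clients, indexed by $(j,c)$ with $j\le K$. Let $T_{j,c}$ be the minimum class-$c$ score in group $(j,c)$; clients outside the group report $1$. Predict the sign of $\sum_j\sign(T_{j,-}-T_{j,+})$, breaking a tie arbitrarily.
\end{definition}

Let $U$ be the minimum of $M$ independent copies of the $m$th smallest of $b$ independent uniform variables on $[0,1]$. Put $\gamma_0:=\gamma(m)/3$.

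\begin{proposition}[Comparison of Two Minima]\label{prop:duel}
Let $h^n/2\le\nu_-\le\nu_+\le1$ and $z:=\gamma_0\log(\nu_+/\nu_-)$. Let $T_\pm:=\min\{1,U_\pm/\nu_\pm\}$, where $U_\pm$ are independent copies of $U$. Then $p_+:=\Pr(T_+<T_-)$ and $p_-:=\Pr(T_-<T_+)$ satisfy
\[
p_+-p_-\ge\frac{1-e^{-z}}{12},\qquad 1-p_+\le2e^{-z/20}.
\]
\end{proposition}
\begin{proof} See Appendix D. \end{proof}

\begin{theorem}[Upper Bound]\label{thm:upper}
In the homogeneous setting with $2\le k\le k^*$, the protocol of Definition~\ref{def:protocol} has $\sup_{\mathcal P}\mathcal E\lesssim r^{1+\alpha}$.
\end{theorem}
\begin{proof}
Fix $x$ and let $\nu_c:=\E a_c^i(x)$. Then
\[
h^n/2\le\nu_c\le(1+\bar p)h^n/2,\qquad \nu_+-\nu_-=\tfrac12\int\psi_xf .
\]
For $t\le1$ we have $\Pr(\omega^i/a_c^i(x)\le t)=t\nu_c$. So the $T_{j,c}$ are independent and distributed as $\min\{1,U/\nu_c\}$.

Suppose $f(x)\ge2\kappa Hh^\beta$; the negative case is symmetric. By (\ref{eq:bias}),
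\[
\log\frac{\nu_+}{\nu_-}\ge\frac{\nu_+-\nu_-}{\nu_+}\ge\frac{f(x)}{2\kappa(1+\bar p)} .
\]
Since $K\ge k/3$ and $m\ge\bar m/2$, the number $z$ in Proposition~\ref{prop:duel} satisfies $\sqrt Kz\gtrsim f(x)/r$.

If $z\le100$, each vote has mean $\gtrsim z$, and Hoeffding's inequality bounds the error probability by $e^{-c_2Kz^2}$. If $z>100$, an error requires at least $K/2$ votes other than $+1$. This has probability at most $2^K(2e^{-z/20})^{K/2}\le e^{-Kz/80}$. In both cases
\[
\Pr\big(\widehat{\mathcal C}(x)\ne\sign f(x)\big)\lesssim e^{-c_3|f(x)|/r}.
\]
This bound holds trivially when $|f(x)|<2\kappa Hh^\beta\asymp r$. Splitting (\ref{eq:excess}) over the sets $\{(j-1)r<|f|\le jr\}$ gives
$\mathcal E\lesssim\sum_{j\ge1}(jr)^{1+\alpha}e^{-c_3(j-1)}\lesssim r^{1+\alpha}$.
\end{proof}

\begin{remark}[Operation Count]
For $k=2$ the server takes one minimum per class and compares the two, as in (\ref{eq:rule}). For any $k$ it needs fewer than $Q$ pairwise minima, followed by at most $k$ comparisons and a sum of $K$ votes.
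\end{remark}

\subsection{Step 5: The Minimax Rate}
\begin{theorem}[Minimax Excess Risk of $k$ Minima]\label{thm:main}
Let $b\ge1$, $Q\ge2$, $k\ge2$ and $N=bQ$. With $r$ as in (\ref{eq:rate}),
\[
\mathcal R(b,Q,k)\asymp\begin{cases}
r^{1+\alpha}&\text{if }k\le k^*,\\
N^{-\beta(1+\alpha)/(2\beta+n)}&\text{if }k\ge k^*.
\end{cases}
\]
The second line is also the minimax rate for pooled data. Attaining it within a fixed factor requires $k$ to be at least a fixed multiple of $k^*=\min\{Q,N^{2\beta/(2\beta+n)}\}$.
\end{theorem}
\begin{proof}
The first line combines Theorems~\ref{thm:lower} and~\ref{thm:upper}. Put $r_N:=N^{-s/(2s+1)}$. In the proof of Theorem~\ref{thm:lower}, take $\delta=\epsilon r_N$ instead. By (\ref{eq:mean}), the divergence between the full data sets is at most $Nv\delta^2\le\epsilon^2$. Part 3 of that proof then gives the lower bound $\gtrsim r_N^{1+\alpha}$ for every classifier.

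For the matching upper bound, we may assume $k^*\ge2$, as otherwise $N$ is bounded. Use $\lfloor k^*\rfloor$ minima. If $k^*=Q$, then $L=1$ and $\theta\le1$, so $r\asymp r_N$. Otherwise (\ref{eq:basic}) gives $r\lesssim r_N$.

Finally, suppose $k\le k^*$ and $r\lesssim r_N$, so that $V(m^*)\lesssim r_N$. If $m^*\le2$, then $V(m^*)\ge1/(2\sqrt k)$, and $k\gtrsim r_N^{-2}$. If $m^*>2$, then (\ref{eq:identity}) gives $kbLe^{L/2}\gtrsim N=kbe^{L-1}$. Hence $L\lesssim1$, that is, $k\gtrsim Q$.
\end{proof}

\begin{remark}[Three Regimes for One Minimum per Class]
Take $k=2$, so that $L\asymp\log Q$, and put $L_0:=b^{\beta/(\beta+n)}$. Then $\theta\asymp(L/L_0)^{1+1/s}$, and Theorem~\ref{thm:main} reads
\[
\mathcal R(b,Q,2)^{1/(1+\alpha)}\asymp\begin{cases}
(bL)^{-\beta/(2\beta+n)}&\text{if }L\le L_0,\\
\log(eL/L_0)/L&\text{if }L_0\le L\le b\log(eb),\\
1/b&\text{if }L\ge b\log(eb).
\end{cases}
\]
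When $Q$ is polynomial in $b$, the $bQ$ samples are therefore worth $b\log Q$ pooled samples. The last rate depends on neither smoothness nor dimension.
\end{remark}

\begin{remark}[Consequence for the Space Folding Classifier]
The method of \cite{source} cuts each $\mathbf X^{c,q}$ into batches of at most $N_b$ rows and minimizes over all batches. Suppose clients and batches are formed without looking at the features, for example by Dirichlet label skew and row order. Treat the batches as clients, adding empty ones as needed. Theorem~\ref{thm:lower} and (\ref{eq:basic}) give a worst-case excess risk $\gtrsim N_b^{-(1+\alpha)}$ for every sample size and every score.

Consequently the $O(N^{-1/2})$ posterior approximation bound of \cite[Proposition~2]{source} cannot hold as a distribution-free guarantee for that classifier. Two steps in its derivation need additional hypotheses. The operator $J^*$ there has rank one, so $(J^*)^{-1}J^*$ is a projection rather than the identity. In Appendix L there, a maximizer that depends on the Rademacher signs is taken outside their expectation. Our results use neither step, and do not conflict with the reported experiments.
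\end{remark}

\subsection{Step 6: Heterogeneous Clients}
\begin{theorem}[Minimax Excess Risk under Heterogeneity]\label{thm:het}
If $2\le k\le c_0Q$, then $\mathcal R_{\rm het}(N,Q,k)\gtrsim k^{-(1+\alpha)/2}$ for every $N$. If also $k\le N^{2\beta/(2\beta+n)}$, then
\[
\mathcal R_{\rm het}(N,Q,k)\asymp k^{-(1+\alpha)/2}.
\]
\end{theorem}
\begin{proof}
For the upper bound, apply Theorem~\ref{thm:upper} to $N$ virtual clients with one sample each. Then $r=k^{-1/2}$ by (\ref{eq:basic}). Each real client reports the minimum over the virtual clients it holds, which leaves the $k$ minimum values unchanged.

For the lower bound, apply Proposition~\ref{prop:bumps} with $\delta=\epsilon/\sqrt k$, for a sufficiently small constant $\epsilon\le1/25$. Put $g:=\sum_jg_j$ and $c_0:=\epsilon^2/32$. Draw a uniform sign $\sigma$, and then independent signs $\zeta_1,\ldots,\zeta_Q$ of mean $\sigma\delta$. Given these, let $x$ and $q$ be independent and uniform, with $\E[y\mid x,q]=\zeta_qg(x)$. The pooled distribution has $f=\bar\zeta g$, where $\bar\zeta$ is the average of the $\zeta_q$. By Chebyshev's inequality, the event $\Omega:=\{|\bar\zeta-\sigma\delta|\le\delta/2\}$ has probability at least $7/8$. On $\Omega$ the pooled distribution lies in $\mathcal P$.

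Condition on the indices $q^i$ and include $\zeta_q$ in $Z_q$. Given $\sigma$, the states are independent. Their likelihood ratios with respect to $\sigma=0$ are $1+\sigma\delta\zeta_q$. Theorem~\ref{thm:info} with $d=\delta^2$ bounds the divergence by $3k\delta^2=3\epsilon^2$. As before, $\Pr(\widehat{\mathcal C}(x)\ne\sigma\sign g(x))\ge1/4$ wherever $g(x)\ne0$. This error occurs together with $\Omega$ with probability at least $1/8$. Hence the worst-case excess risk is at least $\frac{\delta}{16}\int|g|\gtrsim\delta^{1+\alpha}$.
\end{proof}
In particular, once $Q$ exceeds a constant, every rule (\ref{eq:rule}) has worst-case excess risk bounded away from zero, even with unlimited data at each client.

\subsection{Step 7: The Exact Error Floor}
We return to the homogeneous setting, now with $C\ge2$ classes and without Assumption~\ref{ass}. Call (\ref{eq:rule}) {\em label-blind} if one function $(\mathbf X,x)\mapsto\mathcal T_{\mathbf X}(x)$ is used for all classes, as in \cite{source}. The function may depend on $Q$. Ties are broken uniformly among the minimizing pairs $(c,q)$. For a probability vector $\eta$, define
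\[
\Gamma_b(\eta):=\max_c\eta_c-\frac{\sum_c\eta_c^{b+1}}{\sum_c\eta_c^{b}} .
\]

\begin{theorem}[Optimal Limiting Excess Risk]\label{thm:floor}
Taking the infimum over label-blind rules and the supremum over distributions whose features have a density,
\[
\inf_{\mathcal T}\ \sup_{\Pr_{x,y}}\ \limsup_{Q\to\infty}\ \mathcal E=\max_\eta\Gamma_b(\eta).
\]
The lower bound also holds for each finite $Q$.
\end{theorem}
\begin{proof}
We prove the two inequalities in turn.

\paragraph{Part 1:} Let the label be independent of $x$, with law $\eta$. Let $\pi_c$ be the probability of predicting $c$, and suppose $\eta_i\ge\eta_j$ with $\eta_i>0$. Exchange the labels $i$ and $j$ within client $q$. This is a bijection on data sets that exchanges the chances of selecting $(i,q)$ and $(j,q)$. The new label vector has at least $(\eta_j/\eta_i)^b$ times the probability of the old one. Summing over $q$ gives $\eta_i^b\pi_j\ge\eta_j^b\pi_i$. Therefore
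\[
0\le\frac12\sum_{i,j}(\eta_i-\eta_j)(\eta_i^b\pi_j-\eta_j^b\pi_i)
=\sum_c\eta_c^{b+1}-\Big(\sum_c\eta_c^b\Big)\sum_c\eta_c\pi_c .
\]
The accuracy is $\sum_c\eta_c\pi_c$, so $\mathcal E\ge\Gamma_b(\eta)$.

\paragraph{Part 2:} Let $\mathcal T_{\mathbf X}(x)=1-\exp(-\max_i\|x-x^i\|)$ if $\mathbf X$ has $b$ rows $x^i$, and let it equal $1$ otherwise. Fix $x$, write $\eta(x)$ for the class posterior, and put
\[
F_c(t):=\Pr(y^1=c,\ \|x^1-x\|\le t)^b,\qquad F:=\sum_cF_c .
\]
These functions are continuous. By Lebesgue differentiation, for almost every $x$ we have $F(t)>0$ for $t>0$, and
$F_c(t)/F(t)\to\rho_c:=\eta_c(x)^b/\sum_j\eta_j(x)^b$ as $t\to0$.

Given $\epsilon>0$, choose $t_0>0$ with $F_c\ge(\rho_c-\epsilon)F$ on $[0,t_0]$. Since $(1-F)^{Q-1}$ is nonincreasing,
\[
\Pr(\widehat{\mathcal C}(x)=c)\ge\int_0^{t_0}Q(1-F)^{Q-1}dF_c\ge(\rho_c-\epsilon)\big(1-(1-F(t_0))^Q\big).
\]
As $\sum_c\rho_c=1$, these probabilities converge to $\rho_c$. Dominated convergence gives $\mathcal E\to\E\Gamma_b(\eta(x))\le\max_\eta\Gamma_b(\eta)$.
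\end{proof}

\begin{remark}[Two Classes]
For $C=2$ the floor is
\[
\max_{0\le t\le1}\frac{t(1-t)^b}{(1+t)^b+(1-t)^b}.
\]
For $b=1$ this is $1/8$, the worst limiting excess risk of the nearest neighbor rule~\cite{cover}. Substituting $u=2bt$ shows that $b$ times the floor tends to $\frac12\max_{u>0}u/(1+e^u)=0.139\ldots$
\end{remark}

\section{Conclusion}\label{sec:end}
We have determined the statistical cost of aggregating by minima. One minimum per class uses additional clients only logarithmically, cannot overcome a floor set by the local sample size, and is not consistent under unrestricted heterogeneity. These limits hold for all scores. For each budget $k$, minima over disjoint groups followed by a vote attain the optimal rate. Adaptivity and disclosure of the winners' data improve only the constants.

The bounds are worst-case statements about noisy labels, and well-separated classes can be much easier. The optimal protocol uses the smoothness $\beta$ and exact real-valued scores. Adaptation to unknown smoothness, the precision needed under encryption, and the added cost of differential privacy are left open.

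\appendix
\section*{Appendix A. Proof of Proposition~\ref{prop:rate}}
We have $m^*\ge L$ if and only if $w(L)^s\le V(L)$, which is the condition $\theta\le e$. In that case (\ref{eq:identity}) gives $V(m^*)\asymp(kbL)^{-s/(2s+1)}$. Moreover $w(m^*)^s=V(m^*)\le1$ forces $m^*\le eb$. Hence $V(m^*)\le r\le eV(m^*)$.

If $\theta>e$, put $\tau:=L/m^*>1$. The defining equation becomes $\tau^{1+1/s}e^\tau=\theta$, so $\tau\le\log\theta\le(2+1/s)\tau$. Finally, $r=k^{-1/2}\max\{\tau/L,1/b\}$.

\section*{Appendix B. Proof of Proposition~\ref{prop:bumps}}
Choose two disjoint closed balls of equal radius $\rho$, with centers $z_\pm$, inside the open unit cube. Put
\[
g(z):=\big(1-\|z-z_+\|^2/\rho^2\big)_+^\beta-\big(1-\|z-z_-\|^2/\rho^2\big)_+^\beta .
\]
Its derivatives of order $\lceil\beta\rceil-1$ are H\"older continuous with exponent $\beta+1-\lceil\beta\rceil$. Since $\alpha\beta\le1$,
\[
\Leb\{0<|g|\le t\}\le c_4\min\{t,1\}^{1/\beta}\le c_4t^\alpha .
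\]
Let the $g_j$ be copies of $g$ rescaled to disjoint cubes of volume $v=c_1\delta^{1/s}$. Property 1 is immediate. For coefficients $|a_j|\le2\delta$, the H\"older seminorm of $f=\sum_ja_jg_j$ is at most a constant times $\delta v^{-s}=c_1^{-s}$. Taking $c_1$ large gives the smoothness condition.

Take $J:=\lfloor c_5\delta^\alpha/v\rfloor$ with $c_5:=\min\{2^{-n},2^{-\alpha}A/c_4\}$. For small $\delta$ the cubes fit in $[0,1]^n$ and $|f|\le1$. If all $|a_j|\ge\delta/2$, then $\Leb\{0<|f|\le t\}\le Jvc_4(2t/\delta)^\alpha\le At^\alpha$. This proves property 3. Since $\alpha\beta<n$, we have $\delta^\alpha/v\to\infty$ as $\delta\to0$. Hence $Jv\asymp\delta^\alpha$, which gives property 2.

\section*{Appendix C. Proof of Inequality (\ref{eq:mgf})}
We use $|\log(1+\delta\xi_i)|\le2\delta\,\mathbf 1\{\xi_i\ne0\}$.

First let $m\le L$, so that $\gamma=m$. Then $W_q\le B/m$, where $B$ counts the nonzero $\xi_i$ of client $q$. If $m=b$, then $W_q\le1$. Otherwise (\ref{eq:cases}) gives
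$\E e^{LB/m}\le\exp(bve^{L/m})\le e^m\le e^L$.

Now let $m>L$, so that $\gamma=\sqrt{mL}$. Put $t:=L/(2\delta\gamma)$ and $Y_i:=\pm t\log(1+\delta\xi_i)$. Then $|Y_i|\le\sqrt{L/m}\le1$ and $\E Y_i^2\le vL/m$. By (\ref{eq:mean}), $\E Y_i\le tv\delta^2$. Using $e^Y\le1+Y+Y^2$ and $bv\le m$, we obtain
\[
\E\Lambda_q^{\pm t}\le\exp(mt\delta^2+L)=\exp(\delta\gamma/2+L).
\]
Therefore $\E e^{LW_q}\le\E\Lambda_q^t+\E\Lambda_q^{-t}\le2e^{L+\epsilon/2}\le e^{2L}$.

\section*{Appendix D. Proof of Proposition~\ref{prop:duel}}
Let $B_u\sim\mathrm{Bin}(b,u)$ and $F(u):=\Pr(B_u\ge m)$. Then $\Pr(U>u)=e^{-G(u)}$ with $G:=-M\log(1-F)$. Define $u_0$ by $F(u_0)=1/(10M)$, so that $1/10\le G(u_0)\le1$. Since $Q/k\le2M$, we have $e^L\le2eM$.

\paragraph{Part 1:} We show that
\begin{equation}\label{eq:u0}
u_0\le h^n/2\le1/4,\qquad m-bu_0\ge\gamma_0 .
\end{equation}
Result~\ref{res:bin} gives $bu_0<m$. Form $m$ disjoint groups of $\lfloor b/m\rfloor\ge b/(2m)$ trials, and ask for a success in each. This gives
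\[
F(u_0)\ge\big(1-e^{-bu_0/(2m)}\big)^m\ge\Big(\frac{bu_0}{4m}\Big)^m .
\]
Hence $u_0\le4(m/b)(10M)^{-1/m}\le4w(m)\le4r^{1/s}=h^n/2\le1/4$, by (\ref{eq:basic}).

If $bu_0\le m/2$, the second claim in (\ref{eq:u0}) is immediate. Otherwise $bu_0(1-u_0)\ge3m/8$, and Result~\ref{res:bin} gives
\[
\frac1{10M}\ge\frac14\exp\Big(-\frac{8(m-bu_0)^2}{3m}\Big).
\]
Since $L\le2\log(2.5M)$, it follows that $(m-bu_0)^2\ge3mL/16\ge\gamma_0^2$.

\paragraph{Part 2:} Put $\lambda(u):=uG'(u)=Mm\,\Pr(B_u=m)/\Pr(B_u<m)$. Differentiation gives
\[
\frac{d\log\lambda}{d\log u}=\frac{m-\E[B_u\mid B_u<m]}{1-u}\ge\max\{1,m-bu\}.
\]
Thus $\lambda$ is increasing, and by (\ref{eq:u0}),
\begin{equation}\label{eq:hazard}
\lambda(e^{-t}u)\le e^{-\gamma_0t}\lambda(u)\qquad(u\le u_0,\ t\ge0).
\end{equation}
Now $G(u)=\int_0^\infty\lambda(e^{-t}u)\,dt$. So (\ref{eq:hazard}) yields $G(e^{-t}u_0)\le e^{-\gamma_0t}G(u_0)$ and $\lambda(u_0)\ge\gamma_0G(u_0)$. The latter, with the monotonicity of $\lambda$, gives $G(e^tu_0)\ge\gamma_0t/10$ whenever $e^tu_0<1$. Therefore, for all $t\ge0$,
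\begin{equation}\label{eq:tails}
\Pr(U\le e^{-t}u_0)\le e^{-\gamma_0t},\qquad \Pr(U\ge e^tu_0)\le e^{-\gamma_0t/10}.
\end{equation}

\paragraph{Part 3:} By independence,
\[
p_+-p_-=\int_0^1\big(\lambda(\nu_+t)-\lambda(\nu_-t)\big)\,e^{-G(\nu_+t)-G(\nu_-t)}\,\frac{dt}t .
\]
The integrand is nonnegative. Restrict the integral to $t\le u_0/\nu_+$, which is allowed by (\ref{eq:u0}). Using (\ref{eq:hazard}) and $G(\nu_-t)\le G(\nu_+t)$,
\[
p_+-p_-\ge(1-e^{-z})\int_0^{u_0}e^{-2G}\,dG\ge(1-e^{-z})\,\frac{1-e^{-1/5}}2\ge\frac{1-e^{-z}}{12}.
\]
Finally, let $t=\frac12\log(\nu_+/\nu_-)$. If $U_+<e^tu_0$ and $U_->e^{-t}u_0$, then $U_+/\nu_+<\min\{1,U_-/\nu_-\}$, so $T_+<T_-$. By (\ref{eq:tails}), $1-p_+\le e^{-z/20}+e^{-z/2}\le2e^{-z/20}$.

\end{document}
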